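# Min-max regret knapsack with interval scenarios: a $2^n$ algorithm and a matching lower bound under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the knapsack problem with $n$ items whose profits and weights lie in given intervals, under the min-max regret and the min-max relative regret criterion. Both problems can be solved in $O^*(2^n)$ time and $O^*(2^{n/2})$ space. Unless the Strong Exponential Time Hypothesis (SETH) fails, the base 2 cannot be lowered, even when the data are written in unary, the weights are certain, and every profit ranges within a fixed percentage of the weight. For data written in binary, a deterministic algorithm with running time $O^*(2^{n-\omega(n/\log\log n)})$ would imply that $\mathrm{E}^{\mathrm{NP}}$ has no circuits of linear size and logarithmic depth. Every fixed approximation ratio $1+\varepsilon$ can be reached with a base below 2, but under SETH this base must tend to 2 as $\varepsilon$ tends to 0.

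**Keywords:** knapsack problem; min-max regret; interval scenarios; exact algorithm; SETH; approximation.

## 1. Introduction

When projects are selected under a budget, their returns and costs are often known only up to a margin of error. Robust optimization models this by a set of scenarios and judges a selection by its worst performance, either in absolute terms or against the best selection in hindsight [2]. The simplest model gives every coefficient its own interval.

Talla Nobibon and Leus [1] examine the knapsack problem with uncertain profits and weights under three criteria. For the two regret criteria, they rewrite the interval model as a model with up to $2^n$ discrete scenarios, to which their scenario-relaxation algorithm applies. They point out that this transfers no hardness to the interval model, because the scenarios that arise always form a Cartesian product. This raises the question of how much an exact algorithm can gain from the product structure. The ordinary knapsack problem can be solved in about $2^{n/2}$ steps by meeting in the middle [3], and one may hope for a similar gain here. Completeness for the second level of the polynomial hierarchy [4] does not rule this out.

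We answer the question for both regret criteria. They can be optimized in $O^*(2^n)$ time, and under SETH no smaller base is possible. The lower bound holds for instances that consist of $n$ numbers $w_i$ and a capacity, all written in unary, where item $i$ has weight in $(1\pm\sigma_a)w_i$ and profit in $(1\pm\sigma_v)w_i$. Here $\sigma_a\in[0,1)$ and $\sigma_v\in(0,1)$ are arbitrary fixed rationals, corresponding to the two variability levels in the experiments of [1]. For $\sigma_v=0$ the base is at most $\sqrt2$, so under SETH any fixed amount of profit uncertainty removes the whole benefit of meeting in the middle.

We add two further results. First, for data written in binary, a deterministic algorithm that saves a factor $2^{\omega(n/\log\log n)}$ would prove a circuit lower bound of the kind sought since Valiant's work [22]. This statement does not depend on SETH. Second, every fixed ratio $1+\varepsilon$ can be reached with a base below 2, while under SETH no single base below 2 serves for all $\varepsilon$.

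The main difficulty is that a formula with $n$ variables must be represented by only slightly more than $n$ items. One item per clause, or two per variable, is too many. We store the clauses in the sizes of a small number of extra items, from which the selection made in hindsight retrieves one violated clause.

Section 2 defines the problems and Section 3 discusses earlier work. Section 4 contains the exact algorithms. Section 5 develops the encoding, which Section 6 uses for the lower bounds. Approximation is treated in Section 7, and Section 8 concludes.

## 2. Problem statement

We are given items $N=\{1,\dots,n\}$ and a capacity $b$. A scenario $s$ assigns to each item $i$ a profit $v_i^s\in[v_i^L,v_i^U]$ and a weight $a_i^s\in[a_i^L,a_i^U]$, and all combinations are possible. The capacity and the endpoints are non-negative integers. We put $d_i=v_i^U-v_i^L$ and write $f(X)=\sum_{i\in X}f_i$ for a vector $f$.

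A set $X\subseteq N$ is *feasible* if it fits in every scenario, that is, if $a^U(X)\le b$. Let $F_s^*=\max\{v^s(Y):a^s(Y)\le b\}$. Following [1], we minimize over feasible sets one of the functions

$$(\mathrm{RgKP})\quad Z(X)=\max_s\,\{F_s^*-v^s(X)\},\qquad\qquad(\mathrm{ReKP})\quad Z_r(X)=\max_s\frac{F_s^*-v^s(X)}{F_s^*}.$$

For ReKP we assume that $F_s^*>0$ for all $s$. For any $X\subseteq N$, feasible or not, define

$$\Phi(X)=\max\{v^U(Y)-d(X\cap Y): a^L(Y)\le b\}.$$

The next lemma is standard for certain weights [7–9].

**Lemma 2.1.** *Every feasible $X$ satisfies $Z(X)=\Phi(X)-v^L(X)$ and $Z_r(X)=1-v^L(X)/\Phi(X)$.*

**Proof:** Both values are attained in the scenario with weights $a^L$, profits $v^L$ on $X$ and profits $v^U$ elsewhere. In an arbitrary scenario $s$, write $v^s(X)=v^L(X)+e$ with $e\ge0$. Every $Y$ that fits in $s$ has $a^L(Y)\le b$ and $v^s(Y)\le v^U(Y)-d(X\cap Y)+e$, so $F_s^*\le\Phi(X)+e$. This gives the first formula. The second follows because $v^L(X)\le\Phi(X)$ implies $(v^L(X)+e)/(\Phi(X)+e)\ge v^L(X)/\Phi(X)$. □

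The benchmark $\Phi$ uses the lower weights. Section 7 of [1] uses the upper weights throughout, which amounts to the special case $a^L=a^U$. The two can differ: with two items of profit 1 and weight in $[1,2]$, and $b=2$, the optimal regret is 1 rather than 0. Our results cover both versions.

**Definition 2.2.** *An instance is $(\sigma_a,\sigma_v)$-proportional if each item has a size $w_i>0$ such that its weight interval is $[(1-\sigma_a)w_i,(1+\sigma_a)w_i]$ and its profit interval is $[(1-\sigma_v)w_i,(1+\sigma_v)w_i]$.*

An exact algorithm returns an optimal set and its value. An approximation algorithm only has to return a set. Algorithms are deterministic, $O^*$ hides factors polynomial in the input length, and logarithms have base 2.

SETH [5] asserts that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT with $n$ variables has no $O^*(2^{(1-\varepsilon)n})$ algorithm. We use it with the *sparsification lemma* [6]: for all $k$ and $\gamma>0$ there is a $c$ such that a $k$-CNF formula can be written, in $O^*(2^{\gamma n})$ time, as a disjunction of at most $2^{\gamma n}$ $k$-CNF formulas with at most $cn$ clauses each.

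## 3. Literature review

Regret criteria are surveyed in [2, 7]. Deineko and Woeginger [4] prove that RgKP with certain weights is $\Sigma_2^p$-complete, and Grüne, Orlin and Wulf [11] recover this within a general framework. Exact methods are given in [1] and by Furini et al. [9]. With certain weights, an optimal solution for the midpoint profits has at most twice the optimal regret [10]. We know of no earlier result that determines the base of the running time for either regret criterion.

For the ordinary knapsack problem, Horowitz and Sahni [3] achieve $O^*(2^{n/2})$. A recent preprint [14] announces a randomized $O(2^{0.49n})$ algorithm for Subset Sum, to which the knapsack problem reduces [15]. The SETH bound of Abboud et al. [16] for Subset Sum concerns the dependence on the target rather than the base. Impagliazzo et al. [17] solve binary programs with $cn$ constraints with a base below 2 for every fixed $c$. Through the formulations of [1], this covers $cn$ arbitrary discrete scenarios. Under SETH, our results therefore make proportional intervals harder than any fixed linear number of discrete scenarios.

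Cygan et al. [18] show that the base 2 is optimal for Hitting Set under SETH, and Lemma 6.2 below is a variant of their block encoding. A similar bound is known for binary Closest String [19]. Caprara et al. [12] and Chen et al. [13] reduce covering problems to knapsack interdiction by letting the follower fill the knapsack with an uncovered set. We keep this idea. Their reductions spend one item per set, which is too many to determine the base.

The table in Lemma 5.2 is in the spirit of Lupanov's circuit synthesis [27]. Merging several equations into one is classical [26]. Error-correcting codes have been used to obtain gaps under SETH in [29], and covering codes to speed up exponential search in [25].

## 4. Exact algorithms

With the absolute robustness criterion, the interval problem is an ordinary knapsack problem [1]. The same holds for both regret criteria when only the weights are uncertain, because $\Phi$ is then constant. We therefore turn to uncertain profits.

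### 4.1 General case

Evaluating $\Phi$ separately for every set by the method of [3] takes $O^*(2^{3n/2})$ time. We share the work between the sets by combining that method with Yates's transform [20].

Split $N$ into $P$ and $Q$ with $|Q|=\lfloor n/2\rfloor$. A *cell* is a pair $(T,r)$ with $T\subseteq P$ and $r\ge0$. It *contains* the sets $X_P\subseteq P$ with $d(X_P\triangle T)\le r$. Let $\Psi(\varphi,\lambda)$ be $\varphi-\lambda$ for RgKP and $1-\lambda/\varphi$ for ReKP.

**Algorithm 1.** For each cell $(T,r)$ in a given list, do the following.

1. For every $Y_Q\subseteq Q$ compute, with $\max\emptyset=-\infty$,
$$h(Y_Q)=v^U(Y_Q)+\max\{v^U(Y_P)-d(T\cap Y_P):Y_P\subseteq P,\ a^L(Y_P)\le b-a^L(Y_Q)\}.$$
2. For every $X_Q\subseteq Q$ compute $\Phi(T\cup X_Q)=\max_{Y_Q}\{h(Y_Q)-d(X_Q\cap Y_Q)\}$.
3. For every $X_Q\subseteq Q$ find a set $X_P$ in the cell that maximizes $v^L(X_P)$ subject to $a^U(X_P)\le b-a^U(X_Q)$. If one exists, give $X=X_P\cup X_Q$ the score $\Psi(\Phi(T\cup X_Q)+r,\ v^L(X))$.

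Return a set with the smallest score over all cells.

**Lemma 4.1.** *Algorithm 1 needs $O^*(2^{n/2})$ time per cell and $O^*(2^{n/2})$ space. If $X^*$ is feasible and $X^*\cap P$ lies in a listed cell $(T,r)$, then the returned set has objective value at most $\Psi(\Phi(X^*)+2r,\ v^L(X^*))$.*

**Proof:** For steps 1 and 3, sort the relevant subsets of $P$ by weight, store the prefix maxima, and answer each query by binary search. For step 2, process the items $i\in Q$ one at a time. For every $S\subseteq Q\setminus\{i\}$, replace the entries $(h_0,h_1)$ stored at $S$ and $S\cup\{i\}$ by $(\max\{h_0,h_1\},\max\{h_0,h_1-d_i\})$. This maximizes over the decision whether $i\in Y_Q$, for each of the two decisions whether $i\in X_Q$. The final table holds the required values.

By definition, $|\Phi(X)-\Phi(X')|\le d(X\triangle X')$. Hence $\Phi(X)\le\Phi(T\cup X_Q)+r\le\Phi(X)+2r$ whenever $X\cap Q=X_Q$ and $X\cap P$ is in the cell. As $\Psi$ is non-decreasing in $\varphi$ and non-increasing in $\lambda$, each score is an upper bound on the true value. The score computed for $X_Q=X^*\cap Q$ is at most the stated bound. □

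**Theorem 4.2.** *If $n_u$ items have an uncertain profit, then RgKP and ReKP can be solved in $O^*(2^{\max\{n_u,n/2\}})$ time and $O^*(2^{n/2})$ space. In particular, $O^*(2^n)$ time always suffices.*

**Proof:** Put as many items with $d_i>0$ as possible in $Q$. List the cells $(T,0)$, where $T$ ranges over the subsets of the remaining items with $d_i>0$. These $2^{\max\{0,n_u-|Q|\}}$ cells contain all subsets of $P$, and all scores are exact. □

### 4.2 Polynomially bounded data

Small numbers allow a superpolynomial saving. Theorem 6.3 will show that, under SETH, they do not allow a smaller base that is independent of the degree of the polynomial.

**Proposition 4.3.** *For every fixed $c$, instances of RgKP and ReKP with all numbers at most $n^c$ can be solved in $2^{n-\Omega(n/\log n)}$ time.*

**Proof:** It suffices to decide, for polynomially many pairs $(\varphi,\lambda)$, whether some feasible $X$ has $\Phi(X)\le\varphi$ and $v^L(X)\ge\lambda$. Let $\Phi_P(X_P,\beta)$ and $\Phi_Q(X_Q,\beta)$ be the analogues of $\Phi$ for the two halves with capacity $\beta$. Dynamic programming computes each value in polynomial time. We have $\Phi(X)\le\varphi$ if and only if $\Phi_P(X_P,\beta)+\Phi_Q(X_Q,b-\beta)\le\varphi$ for $\beta=0,\dots,b$.

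All requirements thus form $b+3$ inequalities $f(X_P)\le g(X_Q)$ between polynomially bounded integers. Such an inequality says that the Boolean vectors $([f(X_P)\ge\theta])_\theta$ and $([g(X_Q)<\theta])_\theta$ are orthogonal. After concatenation, we seek an orthogonal pair in two lists of at most $R=2^{\lceil n/2\rceil}$ vectors of dimension $(\log R)^{O(1)}$. Chan and Williams [21] decide this in $R^{2-\Omega(1/\log\log R)}$ time. A solution is recovered by fixing the items one at a time. □

## 5. Set families as subset sums

In this section we represent large families of sets with few extra items. Sets are identified with their incidence vectors.

**Definition 5.1.** *A description of a family $\mathcal Y$ of subsets of $\{1,\dots,n\}$ is a system of linear equations and inequalities with integer coefficients in binary variables $(y,z)$, such that $y\in\mathcal Y$ if and only if $(y,z)$ is a solution for some $z$. The variables $z$ are auxiliary. The norm of a constraint is the sum of the absolute values of its coefficients and its right-hand side. The length of the description is $\sum_j\log(U_j+2)$, where the $U_j$ are the norms.*

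Both the auxiliary variables and the length will be paid for in items.

**Lemma 5.2.** *Let $g\ge1$ be an integer.*

*(a) Let $f$ be an integer linear form of norm at most $U$, and take a list of $M\ge1$ integers of absolute value at most $U$, where $U\ge1$. The condition that $f$ takes a value in the list has a description with $\lceil M/g\rceil+g$ auxiliary variables and length $O(g\log(2MU))$.*

*(b) A family of $M\ge1$ subsets of $\{1,\dots,n\}$, each of size at most $r$, has a description with $\lceil M/g\rceil+g$ auxiliary variables and length $O(gr^2\log n)$, for $n\ge2$ and $r\ge1$.*

**Proof:** (a) Arrange the list in a table $(T_{pq})$ with $\lceil M/g\rceil$ rows and $g$ columns, repeating entries if necessary. Introduce binary variables $z_p$ and $e_q$, and require

$$\sum_pz_p=1,\qquad\sum_qe_q=1,\qquad\Big|f-\sum_pT_{pq}z_p\Big|\le2U(1-e_q)\quad(q=1,\dots,g).$$

These constraints say that $f$ equals the entry in the selected row and column. The inequalities for the other columns always hold.

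(b) With $\Theta=n^{r+1}+1$, define the *fingerprint*

$$f(y)=\sum_{e=0}^r\Theta^e\sum_{i=1}^ni^ey_i.\tag{1}$$

Its digits in base $\Theta$ are the cardinality of $y$ and its first $r$ power sums. By Newton's identities, $f(y)=f(Y)$ with $|Y|\le r$ forces $y=Y$. Apply (a) to the fingerprints of the members, noting that $M$ and $U$ are $n^{O(r^2)}$. □

The next lemma places two families on the same items. The *trace* of a set of items is its intersection with the *ground items* $1,\dots,n$.

**Lemma 5.3.** *Let $\mathcal X$ and $\mathcal Y$ have descriptions with $m$ auxiliary variables and length $\ell$ in total. In polynomial time one can construct two disjoint sets $A_X$ and $A_Y$ of extra items, positive integer sizes $w_i$ for all items, and positive integers $t_X$ and $t_Y$, such that:*

*(i) the sets of size $t_X$ avoid $A_Y$, and their traces are exactly the members of $\mathcal X$;*

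*(ii) the sets of size $t_Y$ avoid $A_X$, and their traces are exactly the members of $\mathcal Y$;*

*(iii) there are $m+O(\ell+\log(n+m))$ extra items, and all numbers are at most $(2^\ell(n+m))^{O(1)}$.*

*Here the size of a set $S$ of items is $w(S)$.*

**Proof:** Turn each inequality into an equation by adding a slack written in binary. This adds $O(\ell)$ auxiliary variables and keeps the length $O(\ell)$. Equations $E_j=0$ with norms $U_j$ are equivalent to the single equation $\sum_jE_j\prod_{i<j}(U_i+1)=0$, as one sees by reducing modulo $U_1+1$, dividing, and repeating. We may therefore assume that the two descriptions are

$$\alpha x+\alpha'z=A\qquad\text{and}\qquad\beta y+\beta'z'=B,$$

with norms at most $U=2^{O(\ell)}$.

We first give each item a vector in $\mathbb Z^5$. A *counter of range $R$* in a coordinate consists of items with entries $1,2,4,\dots,2^{\lfloor\log R\rfloor}$ in that coordinate. Unspecified entries are zero.

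- Ground item $i$ has the vector $(\alpha_i,\beta_i,1,0,0)$.
- The set $A_X$ has an item with entry $\alpha'_j$ in coordinate 1 for each $z_j$, a counter of range $2U$ in coordinate 2, and a counter of range $n$ in coordinate 3. Each of these $m_X$ items also has entry 1 in coordinate 4. In addition, $A_X$ has a counter of range $m_X$ in coordinate 4.
- The set $A_Y$ has an item with entry $\beta'_j$ in coordinate 2 for each $z'_j$, a counter of range $2U$ in coordinate 1, and a counter of range $n$ in coordinate 3. Each of these $m_Y$ items also has entry 1 in coordinate 5. In addition, $A_Y$ has a counter of range $m_Y$ in coordinate 5.

The targets are $(A,U,n,m_X,0)$ and $(U,B,n,0,m_Y)$. A set that sums to the first target avoids $A_Y$ by coordinate 5, and its trace is then in $\mathcal X$ by coordinate 1. Conversely, take a solution $(x,z)$ of the first equation. The counters of $A_X$ complete coordinates 2 and 3, and afterwards coordinate 4. The second target is symmetric.

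Finally, replace each vector $(c_1,\dots,c_5)$ by $\sum_jc_j\Theta^{j-1}$, where $\Theta$ is one more than twice the sum of the absolute values of all entries, including those of the targets. This preserves which sets sum to each target. The resulting numbers are positive, because the last non-zero entry of every vector is positive. □

## 6. Lower bounds for exact algorithms

Throughout this section, $\sigma_a\in[0,1)$ and $\sigma_v\in(0,1)$ are fixed rationals. A *hitting set* of a family is a set that meets all its members.

### 6.1 From hitting sets to proportional instances

**Proposition 6.1.** *Let a non-empty family $\mathcal Y$ on $n$ elements have a description with $m$ auxiliary variables and length $\ell$, and let $0\le t\le n$. In polynomial time one can construct a $(\sigma_a,\sigma_v)$-proportional instance and numbers $R_0$ and $\Phi_0$ for which the following are equivalent:*

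*(i) $\mathcal Y$ has a hitting set with at most $t$ elements;*

*(ii) the optimal value of RgKP is less than $R_0$;*

*(iii) the optimal value of ReKP is less than $R_0/\Phi_0$.*

*The instance has $n+m+O(\ell+\log(n+m))$ items, each of which fits in every scenario, and its numbers are at most $(2^\ell(n+m))^{O(1)}$.*

**Proof:** Write $\sigma=\sigma_v$, $K=\lceil2/(1-\sigma)\rceil$ and $\rho=(1+\sigma_a)/(1-\sigma_a)$. Let $p=1$ if $\rho=1$. Otherwise let $p=\lfloor\rho\rfloor+1$, so that $1/2<\rho/p<1$.

Apply Lemma 5.3 to $\mathcal X=\{X:|X|\le t\}$ and $\mathcal Y$, and multiply all sizes and both targets by $pK$. Call these items *small*, and let $W$ be their total size. Both families are non-empty, so $t_X,t_Y\le W$.

Choose $b_1>2W$ such that $b_1$ and $b_2=\rho b_1$ are multiples of $pK$, and put $h=(b_2-t_Y)/p$. If $\rho>1$, we also require

$$h+(K+2)W\le b_1<2h-2W.\tag{2}$$

Since $1/2<\rho/p<1$ in that case, some $b_1=O(W)$ will do. Add the following *large* items:

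- an *anchor* of size $b_1-t_X$;
- $p$ *ballast* items of size $h$;
- a *decoy* of size $h+t_Y-1$.

Their sizes lie in $(b_1/2,b_1]$, and every size except that of the decoy is a multiple of $K$. The capacity is $b=(1+\sigma_a)b_1$. (Multiplying all data by a constant afterwards makes the endpoints integral.)

A set $X$ is feasible exactly when $w(X)\le b_1$, so it has at most one large item. Moreover,

$$v^L(X)=(1-\sigma)w(X),\qquad\Phi(X)=\max\{(1+\sigma)w(Y)-2\sigma w(X\cap Y):w(Y)\le b_2\}.$$

Put $\Phi_0=(1+\sigma)b_2$ and $R_0=\Phi_0-(1-\sigma)b_1$. Call $Y$ *full* if $w(Y)=b_2$. Then $\Phi(X)\le\Phi_0$, with equality exactly when some full set is disjoint from $X$.

By divisibility, no full set contains the decoy. The full sets without the anchor consist of all $p$ ballast items and small items of total size $t_Y$. If $\rho=1$, the full sets with the anchor consist of the anchor and small items of total size $t_X$. If $\rho>1$ there are none, since such a set would place $b_1$ within $2W$ of a multiple of $h$, contrary to (2).

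Suppose that (i) holds. Extend the hitting set to a set of small items of size $t_X$, and add the anchor. The resulting set $X$ has size $b_1$ and meets every full set. Hence $\Phi(X)<\Phi_0$, and Lemma 2.1 gives (ii) and (iii).

Suppose that (i) fails. We show that every feasible $X$ satisfies

$$\Phi_0-\Phi(X)\le(1-\sigma)(b_1-w(X)).\tag{3}$$

*Case 1: $X$ contains the decoy.* If $\rho=1$, then $X$ contains nothing else, so $\Phi(X)=\Phi_0$. If $\rho>1$, taking all ballast items as $Y$ shows that $\Phi_0-\Phi(X)\le2W$. Also $w(X)\le h+2W$, so by (2) the right side of (3) is at least $(1-\sigma)KW\ge2W$.

*Case 2: $X$ does not contain the decoy, and $w(X)<b_1$.* The right side of (3) is at least $(1-\sigma)K\ge2$. The decoy and $p-1$ ballast items outside $X$ have total size $b_2-1$, so the left side is at most $1+\sigma$.

*Case 3: $X$ does not contain the decoy, and $w(X)=b_1$.* If $X$ contains the anchor, its small items have size $t_X$. They avoid $A_Y$ and their trace has at most $t$ elements, so it misses some member of $\mathcal Y$. Extending that member by items of $A_Y$ and the ballast gives a full set disjoint from $X$. If $X$ does not contain the anchor, then $\rho=1$, and $X$ consists of the ballast item and small items of size $t_Y$. In this case extend $\emptyset\in\mathcal X$ by items of $A_X$ and the anchor. Again we obtain a full set disjoint from $X$, so $\Phi(X)=\Phi_0$.

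Inequality (3) says that $Z(X)\ge R_0$. It follows that $Z_r(X)=Z(X)/\Phi(X)\ge R_0/\Phi_0$. □

### 6.2 Data written in unary

Consider a set of constraints on $n$ Boolean variables, and identify an assignment with its set of true variables. Partition the variables into blocks $B_j$ and fix numbers $0\le t_j\le|B_j|$. An assignment to some of the blocks is *regular* if it has $t_j$ true variables in each of these blocks $B_j$. Let $\mathcal Y$ consist of the following sets:

- for each block $B_j$, its subsets with $|B_j|-t_j+1$ elements;
- for each constraint, and each regular assignment to the blocks it touches that violates it, the set of false variables in those blocks.

**Lemma 6.2.** *The hitting sets of $\mathcal Y$ with at most $t=\sum_jt_j$ elements are exactly the regular assignments that satisfy all constraints.*

**Proof:** A set $X$ meets all members of the first kind exactly when $|X\cap B_j|\ge t_j$ for all $j$. Together with $|X|\le t$, this means that $X$ is regular. A regular $X$ misses a member $Y$ of the second kind exactly when its false variables in the relevant blocks include $Y$. The two sets have equal cardinality, so this means that $X$ agrees there with the violating assignment. □

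**Theorem 6.3.** *Unless SETH fails, there are no $\varepsilon>0$ and $C$ such that RgKP or ReKP can be solved in $O(2^{(1-\varepsilon)n}V^C)$ time on $(\sigma_a,\sigma_v)$-proportional instances with $n$ items and largest number $V$.*

**Proof:** Suppose that such an algorithm exists, with $\varepsilon<1$. Put $\gamma=\varepsilon/8$ and choose a constant $B$ with $\log(B+1)\le\gamma B$. Take a $k$-CNF formula with $n$ variables, where $k$ is arbitrary and, after padding, $B$ divides $n$.

Sparsification gives at most $2^{\gamma n}$ formulas with at most $cn$ clauses each. For each of them, form blocks of $B$ variables and try all choices of the numbers $t_j$, of which there are at most $2^{\gamma n}$. By Lemma 6.2, it remains to solve the resulting hitting set problems. Those with $\mathcal Y=\emptyset$ are trivial.

Each family $\mathcal Y$ has $M\le(2^B+2^{kB}c)n$ members, with at most $kB$ elements each. Apply Lemma 5.2(b) with a constant $g$ so large that $M/g\le\gamma n$. The description has $\gamma n+O(1)$ auxiliary variables and length $O(\log n)$. Proposition 6.1 turns it into an instance with $(1+\gamma)n+O(\log n)$ items and $V=n^{O(1)}$, where the hidden constants depend on $k$.

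The total time is $O^*(2^{2\gamma n+(1-\varepsilon)(1+\gamma)n})$, which is $O^*(2^{(1-\varepsilon/2)n})$. This holds for every $k$, contradicting SETH. □

Padding with items of profit zero shows that, under SETH, the exponent in Theorem 4.2 is optimal for every fixed proportion $n_u/n\ge1/2$.

The same tools settle knapsack interdiction [12]. In that problem a leader deletes items, subject to a budget on their costs, so as to minimize the knapsack optimum of the remaining items.

**Corollary 6.4.** *Knapsack interdiction can be solved in $O^*(2^n)$ time and $O^*(2^{n/2})$ space. Unless SETH fails, it has no $O^*(2^{(1-\varepsilon)n})$ algorithm with $\varepsilon>0$, even for unary data and profits equal to weights.*

**Proof:** For $v^L=0$, the value $\Phi(X)$ is the optimum after deleting $X$. Theorem 4.2 therefore applies, with the leader's costs and budget in step 3. For the lower bound, replace Proposition 6.1 in the last proof by the items of Lemma 5.3, with capacity $t_Y$. Ground items cost 1, extra items cost $t+1$, and the budget is $t$. The leader can keep the optimum below $t_Y$ exactly when the required hitting set exists. □

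For scenario relaxation in particular, a nearly matching bound needs no hypothesis.

**Example 1.** *Let $n$ be even, $w_i=1$, $\sigma_a=0$ and $b=n/2$. Every set $X$ of $n/2$ items is optimal. Its maximum regret $\sigma_vn$ is attained only in the scenario with low profits on $X$ and high profits elsewhere. A relaxation thus needs $\binom n{n/2}$ scenarios before its value reaches the optimum.*

### 6.3 Data written in binary

With longer numbers, the construction can simulate constraints that are much wider than clauses. We use two published results on Boolean circuits of fan-in two. Here $\mathrm E^{\mathrm{NP}}$ is the class of problems solvable in $2^{O(n)}$ time with an NP oracle.

- Valiant [22]: for fixed $c,\delta>0$, in a circuit with at most $cn$ gates and depth at most $c\log n$, one can find in polynomial time $O(n/\log\log n)$ wires whose deletion leaves no directed path longer than $\delta\log n$.
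- Jahanjou, Miles and Viola [23]: if satisfiability of circuits with $n$ inputs, linear size and logarithmic depth can be decided in $2^n/n^{\omega(1)}$ time, then some problem in $\mathrm E^{\mathrm{NP}}$ has no such circuits.

**Theorem 6.5.** *Suppose that RgKP or ReKP can be solved in $O^*(2^{n-\omega(n/\log\log n)})$ time on $(\sigma_a,\sigma_v)$-proportional instances written in binary. Then satisfiability of circuits of linear size and logarithmic depth can be decided in $2^{n-\omega(n/\log\log n)}$ time, and some problem in $\mathrm E^{\mathrm{NP}}$ has no such circuits.*

**Proof:** Let $\delta>0$ be a small absolute constant. Delete wires as in Valiant's result, and try all values for them. For fixed values, impose one constraint per deleted wire, saying that its source computes the chosen value when all deleted wires carry their chosen values. Add a constraint saying that the output is 1. Each constraint is a formula of size $O(n^\delta)$. By induction along the circuit, an input satisfies all constraints exactly when it is accepted and produces the chosen values.

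Form blocks of $\lceil n^\delta\rceil$ variables, the last one possibly smaller, and try all numbers $t_j$. In total there are $2^{O(n/\log\log n)}$ choices. For each choice, the family $\mathcal Y$ of Lemma 6.2 has members with at most $r=O(n^{2\delta})$ elements. We can test whether it is empty in $O^*(2^r)$ time. The family may be too large to store in a table, so we store the constraints instead.

Make one *record* for each block, holding its index and $t_j$. Make one for each constraint, holding the formula, the blocks it touches and their numbers $t_j$. For large $n$ there are at most $n$ records, each of $O(n^\delta\log n)$ bits. We describe $\mathcal Y$ in three parts.

1. Auxiliary bits hold a record. Lemma 5.2(a) with $g=\lceil\sqrt n\,\rceil$, applied to their binary value, forces it to be one of our records. This takes $O(n^{1/2+\delta}\log n)$ variables and length.
2. Further auxiliary bits hold a list of at most $r$ variable indices. A Boolean circuit checks that this list is a member of $\mathcal Y$ arising from the record, and computes its fingerprint (1). Both tasks take time polynomial in $r\log n$, with an absolute exponent, so such a circuit of size $(r\log n)^{O(1)}$ can be constructed. Each gate becomes one auxiliary variable and a constant number of inequalities of constant norm. We require that the check succeeds.
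3. One equation, of length $O(r^2\log n)$, says that the computed fingerprint equals $f(y)$. It forces $y$ to be the listed set.

For sufficiently small $\delta$, the number of auxiliary variables and the length are both $O(n^{3/4})$. Proposition 6.1 gives instances with $n+O(n^{3/4})$ items and numbers of polynomial bit length. Solving them all takes $2^{n-\omega(n/\log\log n)}$ time. The last claim follows from [23]. □

## 7. Approximation

### 7.1 A smaller base for every fixed ratio

Let $H$ denote the binary entropy function.

**Theorem 7.1.** *For every fixed $0<\varepsilon\le1/3$, RgKP and ReKP can be approximated within $1+\varepsilon$ in $O^*(2^{(1-H(\varepsilon/16)/4)n})$ time.*

**Proof:** In $O^*(2^{n/2})$ time, find a set $X^\circ$ that maximizes the midpoint profit $\bar v=(v^L+v^U)/2$ subject to $a^L(X^\circ)\le b$. As in the analysis of the midpoint rule [10], every feasible $X$ satisfies

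$$Z(X)\ge v^U(X^\circ\setminus X)-v^L(X\setminus X^\circ)=\bar v(X^\circ)-\bar v(X)+\tfrac12d(X\triangle X^\circ)\ge\tfrac12d(X\triangle X^\circ).\tag{4}$$

After padding, $n=4q$. Split the half $P$ into the set $P_1$ of its $q$ items with the largest $d_i$ and the remainder $P_2$. Let $d^*$ be the smallest $d_i$ in $P_1$, and put $\kappa=\lfloor\varepsilon q/16\rfloor$. Greedy set cover finds, in $O^*(2^{3q})$ time, a family $\mathcal C$ of $O^*(2^{(1-H(\varepsilon/16))q})$ subsets of $P_2$ such that every subset of $P_2$ is within Hamming distance $\kappa$ of a member.

Run Algorithm 1 on the following cells, where $S\subseteq P$:

- $((X^\circ\cap P)\triangle S,\ 0)$ for all $S$ with $|S\cap P_1|\le q/4$;
- $((X^\circ\cap P)\triangle S,\ \kappa d^*)$ for all $S$ with $S\cap P_2\in\mathcal C$.

Since $H(\varepsilon/16)<1-H(1/4)$, there are $O^*(2^{(2-H(\varepsilon/16))q})$ cells. This gives the running time.

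Let $X^*$ be optimal for the chosen criterion. If $X^*\triangle X^\circ$ has at most $q/4$ items in $P_1$, then a cell of the first kind contains $X^*\cap P$, and the output is optimal. Otherwise (4) gives $Z(X^*)\ge qd^*/8$. A cell of the second kind contains $X^*\cap P$, and its radius $r$ satisfies $2r\le\varepsilon Z(X^*)$. By Lemma 4.1, the output has value at most $Z(X^*)+2r\le(1+\varepsilon)Z(X^*)$ for RgKP. For ReKP its value is at most $(Z(X^*)+2r)/(\Phi(X^*)+2r)\le(1+\varepsilon)Z_r(X^*)$. □

### 7.2 The base tends to 2 under SETH

Proposition 6.1 creates only a tiny gap. With general profit intervals, the regret can instead measure how many times every member of a family is hit.

**Lemma 7.2.** *Let $\mathcal X$ and $\mathcal Y$ be non-empty families as in Lemma 5.3, and let all members of $\mathcal X$ have $t$ elements. Put $\tau(X_0)=\min_{Y\in\mathcal Y}|X_0\cap Y|$. Adding two items to those of that lemma gives an instance with certain weights and capacity $b\ge n$ such that:*

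*(i) each $X_0\in\mathcal X$ is the trace of a feasible $X$ with $Z(X)=n+t-\tau(X_0)$ and $\Phi(X)\ge3nb$;*

*(ii) each feasible $X$ with $Z(X)<n+t$ has a trace $X_0\in\mathcal X$ with $\tau(X_0)>0$;*

*(iii) $\Phi(X)\le3nb+n$ for all $X$.*

**Proof:** Let $b$ be three times the total size of the items of Lemma 5.3. Add an $X$-anchor of size $b-t_X$ and a $Y$-anchor of size $b-t_Y$, and let the weights be the sizes. A ground item has the profit interval $[3nw_i-1,\,3nw_i]$. The $Y$-anchor has the interval $[3nw_i-3n,\,3nw_i+n]$. Every other item has the certain profit $3nw_i$. Then (iii) is immediate.

A set of weight $b$ contains exactly one anchor. Call it *proper* if this is the $X$-anchor. The traces of the proper sets are the members of $\mathcal X$. Using a proper set as $Y$ shows that $\Phi(X)\ge3nb-n$ for all $X$. A feasible $X$ that is not proper has $v^L(X)\le3nb-3n$, and hence $Z(X)\ge2n\ge n+t$.

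Let $X$ be proper with trace $X_0$, so that $v^L(X)=3nb-t$. In the definition of $\Phi(X)$, a set of weight $b$ with the $Y$-anchor and trace $Y_0\in\mathcal Y$ has value $3nb+n-|X_0\cap Y_0|\ge3nb$. Every other set has value at most $3nb$. Thus $\Phi(X)=3nb+n-\tau(X_0)$, which proves (i) and (ii). □

We also need an integer version of Varshamov's greedy construction [28].

**Lemma 7.3.** *For $1\le D\le s$, let $V=(2es/D)^D$. In time $V\cdot s^{O(1)}$ one can find positive integers $\omega_1,\dots,\omega_s\le V$ such that $\omega(S)\ne\omega(S')$ whenever $1\le|S\triangle S'|\le D$.*

**Proof:** Let $\omega_i$ be the least positive integer that is not a signed sum of fewer than $D$ distinct earlier terms. There are at most $\sum_{j\le D}\binom sj2^j\le V$ such sums, one of which is zero. An equality $\omega(S)=\omega(S')$ would contradict the choice made for the largest index in $S\triangle S'$. □

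**Theorem 7.4.** *There is an absolute constant $C$ with the following property. Let $k\ge3$, $\varepsilon_k=1/(10k^3\log^2k)$ and $0\le\gamma\le1$. If RgKP or ReKP with certain weights and binary data can be approximated within $1+\varepsilon_k$ in $O^*(2^{(1-\gamma)n})$ time, then $k$-SAT can be solved in $O^*(2^{(1-\gamma+C/k)n})$ time.*

**Proof:** We take $n$ large in terms of $k$. All constants hidden in $O(n/k)$ and $O(s/k)$ below are absolute. At the cost of a factor $2^{n/k}$, we may assume that the formula has at most $cn$ clauses, where $c$ depends on $k$. After padding, arrange the variables in an array with $G=\lceil k^2\log k\rceil$ rows and $s=n/G$ columns.

*The two families.* Apply Lemma 7.3 with $D=\lceil2s/(k\log k)\rceil$, obtaining numbers $\omega_1,\dots,\omega_s\le2^{O(s/k)}$. The *signature* of an assignment $S$ to a row is the pair $(|S|,\omega(S))$. Two distinct assignments $S,S'$ with the same signature satisfy

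$$|S\setminus S'|=\tfrac12|S\triangle S'|>D/2\ge5\varepsilon_kn.\tag{5}$$

Try all $2^{O(n/k)}$ choices of signatures $(t_j,\theta_j)$ for the rows $j=1,\dots,G$. For a fixed choice, let $\mathcal X$ be the family of assignments with these signatures, and put $t=\sum_jt_j$. This family has a description of length $O(n/k)$ without auxiliary variables.

For each clause, consider the assignments to the rows it touches that have the chosen signatures and violate the clause. Let $\mathcal Y$ consist of their sets of false variables. Both families can be tested for emptiness in $O^*(2^{ks})$ time, and $ks\le n/k$. If $\mathcal X$ is empty, discard the choice. If only $\mathcal Y$ is empty, the formula is satisfiable. Assume that neither is empty.

If $X_0\in\mathcal X$ violates a clause, then $\tau(X_0)=0$. If $X_0$ satisfies the formula, then it differs in some row from each violating assignment, so $\tau(X_0)>5\varepsilon_kn$ by (5).

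*A short description of $\mathcal Y$.* Introduce a selector $e_j$ for each row, and require

$$\sum_iy_{ji}=(s-t_j)e_j,\qquad\sum_i\omega_iy_{ji}=\Big(\sum_i\omega_i-\theta_j\Big)e_j.$$

An unselected row of $y$ is then zero, and a selected row is the complement of an assignment with the correct signature. These equations have total length $O(n/k)$.

To check a clause we must read individual entries of $y$, and we cannot afford one variable per entry. We use the fact that at most $k$ rows will be selected. Lemma 7.3 gives numbers $\phi_1,\dots,\phi_G\le2^{O(k\log k)}$ such that the subsets of any $k$ rows have distinct sums. For each column $i$, introduce $L=O(k\log k)$ auxiliary bits with

$$\sum_j\phi_jy_{ji}=\sum_{h=0}^{L-1}2^hz_{ih}.$$

For each of these bits introduce two binary *probes*, subject to $\pi^1_{ih}\le z_{ih}$ and $\pi^0_{ih}\le1-z_{ih}$. The number of variables and the length added are $O(sL)=O(n/k)$.

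Take a clause, and let $J$ and $I$ be the sets of rows and columns it touches. For each assignment to $J\times I$ that violates the clause, form a *pattern*. It consists of the selectors of $J$ and, for each $i\in I$, the $L$ probes that spell out the binary expansion of

$$\phi(\{j\in J:\text{variable }(j,i)\text{ is false}\}).$$

Require that the selectors and probes with value 1 form one of the patterns. There are at most $2^{k^2}cn$ patterns, each with at most $k+kL$ elements. By Lemma 5.2(b), with $g$ a large constant depending on $k$, this adds at most $n/k$ auxiliary variables and logarithmic length.

A pattern forces $y$ to vanish outside the rows $J$. By the choice of $\phi$, it then forces $y$ on $J\times I$ to be the complement of the violating assignment. Every solution therefore has $y\in\mathcal Y$. Conversely, a member of $\mathcal Y$ extends to a solution by using the pattern of its own clause and assignment.

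*Deciding the formula.* Lemma 7.2 gives an instance with $n+O(n/k)$ items. Run the approximation algorithm, and test whether the trace of its output $X$ satisfies the formula.

Suppose that $\mathcal X$ contains a satisfying assignment. By Lemma 7.2(i) and $t\le n$, some feasible set has regret at most $(n+t)(1-\frac52\varepsilon_k)$ and benchmark value $\Phi$ at least $3nb$. Using $Z=Z_r\Phi$ and Lemma 7.2(iii) in the case of ReKP, we obtain for either criterion

$$Z(X)\le(1+\varepsilon_k)\Big(1+\frac1{3b}\Big)\Big(1-\frac52\varepsilon_k\Big)(n+t)<n+t,$$

because $1/(3b)\le\varepsilon_k$ for large $n$. By Lemma 7.2(ii), the trace of $X$ satisfies the formula. The total time is $O^*(2^{O(n/k)}\cdot2^{(1-\gamma)(n+O(n/k))})$. □

**Corollary 7.5.** *For RgKP or ReKP, let $\gamma(\varepsilon)$ be the supremum of the $\gamma\le1$ for which the ratio $1+\varepsilon$ can be reached in $O^*(2^{(1-\gamma)n})$ time. Then $\gamma(\varepsilon)=\Omega(\varepsilon\log(1/\varepsilon))$ as $\varepsilon\to0$, and under SETH $\gamma(\varepsilon)\to0$. If $\gamma(\varepsilon)\ge\varepsilon^\alpha$ for some $\alpha<1/3$ and all small $\varepsilon$, then $k$-SAT can be solved in $O^*(2^{(1-\omega(1/k))n})$ time.*

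**Proof:** The first claim is Theorem 7.1. The others follow from Theorem 7.4 by letting $k$ grow, since $k\varepsilon_k^\alpha\to\infty$ for $\alpha<1/3$. □

The last conclusion would contradict the Super Strong Exponential Time Hypothesis [24]. Table 1 collects the results on exact algorithms.

| Uncertainty | profit | weight | both |
|---|---|---|---|
| Absolute robustness | at most $\sqrt2$ [1, 3] | at most $\sqrt2$ [1, 3] | at most $\sqrt2$ [1, 3] |
| Maximum regret | **2** | at most $\sqrt2$ [1, 3] | **2** |
| Maximum relative regret | **2** | at most $\sqrt2$ [1, 3] | **2** |

Table 1: Best base of the running time for interval scenarios. The bold entries combine Theorems 4.2 and 6.3, and their optimality assumes SETH.

## 8. Summary and conclusions

For both regret criteria, the knapsack problem with interval scenarios can be solved in about the time needed to list all selections. Under SETH the base 2 is optimal, already for proportional instances written in unary. For binary data, a deterministic saving of a factor $2^{\omega(n/\log\log n)}$ would prove a lower bound against circuits of linear size and logarithmic depth. Accepting a fixed relative error lowers the base, but under SETH the gain vanishes as the error tends to zero. These are worst-case statements, and they do not conflict with the good behaviour of exact methods on generated instances.

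Three questions remain open. In Theorem 6.3 the degree of the polynomial bound on the data depends on the clause width, and we do not know whether one fixed degree suffices. We also do not know whether $O^*(2^n)$ time is possible in polynomial space. Finally, the bounds of Corollary 7.5 leave room between $\varepsilon\log(1/\varepsilon)$ and roughly $\varepsilon^{1/3}$.
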